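\documentclass[10pt]{article}

\usepackage{amsmath,amssymb,amsthm,amsfonts}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\E}{{\mathbf E}}
\newcommand{\Prob}{{\mathbf P}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{A lightly loaded polling system whose stability region can be any $F_\sigma$ set}
\author{Claude}
\date{Autonomous unpublished manuscript}


\maketitle

\begin{abstract}
We study a single-server cyclic polling system with fifteen stations and Poisson inputs of a common intensity $\lambda$. The server follows a randomised rule with finite memory and sees only whether the current queue is empty. The intensity ranges over a compact light-traffic interval, the service-time distribution $B$ at one station is arbitrary subject to a bound on its mean, and the other distributions are fixed. We prove that two sets of pairs $(\lambda,B)$ are the regions of positive recurrence and of transience of some such rule if and only if they are disjoint $F_\sigma$ sets for the weak topology. For instance, one rule is stable exactly when $B$ has finite variance, another is stable for a single prescribed $B$ only, and no rule is stable exactly when the variance is infinite.
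\end{abstract}

\section{Introduction} \label{section1}

In a cyclic polling system, one server moves round a ring of queues, and a service rule says how many customers are served at each visit. For the classical rules, stability is decided by the means of the primitive random variables, and the conditions can be found by the fluid approach of Rybko and Stolyar (1992) and Dai (1995). Other models are less simple. Fluid limits of polling systems may be random (Foss and Kovalevskii (1999)), and null recurrence may occupy a thick set of parameters (MacPhee et al.\ (2007)). A priority network may be stable with deterministic primitives and unstable with exponential ones of the same means (Dai et al.\ (2004)).

Chernova et al.\ (2011) conjectured that stability may depend on the whole primitive distributions once the rule reacts to finding a queue empty. Chernova et al.\ (2012) then solved a two-station model of this kind. Their condition involves a service-time distribution through its mean and one value of its Laplace transform, so power moments do not suffice. This leaves a general question. Which properties of a service-time distribution can be stability conditions?

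In this article we answer the question for rules which, like that of Chernova et al.\ (2012), have finite memory and observe only whether the current queue is empty. We allow randomisation. The parameters are a common input intensity $\lambda$, taken from a compact light-traffic interval, and the service-time distribution $B$ at one station, on which we impose only a bound on the mean. A short argument shows that, for any number of stations, the regions of stability and of transience are disjoint $F_\sigma$ sets (countable unions of closed sets) for the weak topology. Our main result, Theorem~\ref{th1}, is that there is no other restriction. In one fixed system with fifteen stations, \emph{every} pair of disjoint $F_\sigma$ sets occurs. The rules that we use serve at most two customers per visit, and differ from each other only in the bias of one coin.

Thus stability may be equivalent to the finiteness of the variance, or to a light tail. It may hold for the exponential distribution with a given mean and for no other, in which case no finite list of moments or transform values decides it. The theorem also excludes some conditions: infinite variance is never the stability condition.

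The main obstacle is that a server with finite memory cannot count the arrivals during a service, and a short queue in which the count might be kept is soon swamped by new arrivals. We get round this by inserting a service into a subcritical branching process and selecting a rare event. The probability $B^*(\lambda)$ that a service brings no customer to an empty station, which is the quantity in Chernova et al.\ (2012), is then tilted into $B^*(s)$ for infinitely many $s$. These values determine $B$.

Several ingredients come from earlier work. Gamarnik (2002) and Gamarnik and Katz (2009) used queues as counters to prove that stability of certain deterministic models is undecidable. Baeumer and Kresin (2026) proved undecidability for Hawkes processes, protecting a computation from Poisson noise by letting its scale grow geometrically, and we use the same device. Storing an infinite table in the digits of one real parameter goes back at least to Siegelmann and Sontag (1994). Disjoint $F_\sigma$ sets appear in the criterion of Dembo and Peres (1994) for testing hypotheses with finitely many errors, and Proposition~\ref{p:top} is a variation on that theme. To our knowledge, the possible stability regions have not been characterised before.

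\section{The Model and Its Stability Regions}

The server travels round a ring of stations $0,1,\ldots,14$. Each station has a Poisson input of intensity $\lambda$. Travel times between neighbours are exponential with mean 1. Service times at station 0 have distribution $B$. We write $\sigma$ for such a time and $B^*(s)=\E e^{-s\sigma}$. At the other stations, a service time is the sum of 15 independent exponential variables with mean 1, so it is distributed as an idle tour of the ring. All primitive random variables are independent.

The server takes a decision on arriving at a station and on completing a service. A \emph{rule} has a finite set of memory states. At each decision epoch it chooses a new memory state and an action, which is either to serve one customer (if there is one) or to move on. The choice may be random, with probabilities that depend only on the station, the memory state, and whether the queue at this station is empty.

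The queue lengths, the position and the memory state at the decision epochs form a countable Markov chain. It starts from the state $o$ in which the system is empty, the server is at station 0 and the memory is in its initial state. We call the system \emph{stable}, \emph{null recurrent} or \emph{transient} if $o$ is positive recurrent, null recurrent or transient. For the rules constructed below, the chain is irreducible on the set of states accessible from $o$, so these terms have their usual meaning.

Fix $b>0$ and an interval $\Lambda=[\lambda_-,\lambda_+]$ with $0<\lambda_-\le\lambda_+$ and
\begin{equation}\label{light}
15\lambda_+(435+b)\le 1/10 .
\end{equation}
Let $\mathcal B$ be the set of all distributions on $[0,\infty)$ with mean at most $b$, with the topology of weak convergence. The parameter $\omega=(\lambda,B)$ ranges over the compact metrisable space $\Theta=\Lambda\times\mathcal B$. We fix a metric $\dist\le1$ on it. The constants $C,c>0$, and those implied by $O(\cdot)$, depend only on $\Lambda$ and $b$.

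\subsection{Rounds and Regimes}

Our rules work in \emph{rounds}. A round starts at station 0, where the server may serve one customer. He then goes through stations $1,\ldots,14$, spends two \emph{slots} at each, and returns to station 0. A slot is either one service or one idle tour of the ring. At each station the rule prescribes zero, one or two \emph{attempts}, a single attempt being made in the first slot. An attempt is a service if the queue is non-empty, and \emph{fails} otherwise. Every slot without a service is an idle tour. A queue is \emph{found empty} in a round if it is empty at the start of its first slot or if an attempt fails there.

Arrivals during services at station 0 are called \emph{extra}, and all others \emph{regular}. The length of a slot has the same distribution however the slot is used. We may therefore generate the slots, the travel times and the regular arrivals in advance, independently for different rounds. Apart from a possible service at station 0, a round has $28\cdot15+15=435$ exponential stages. Put
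$$
a=435\lambda\le \frac1{150},\qquad m=\frac{a}{1-a}\le\frac1{149}.
$$
Here $a$ is the mean number of regular arrivals per round at one station.

We use the same letter for a queue and its content. Station 1 is the \emph{leader} $L$, and has one attempt in every round. Let $c_n=1$ if this attempt succeeds in round $n$, and $c_n=0$ otherwise. Stations $2,\ldots,14$ are named
$$
U,\ V,\ A,\ A',\ H_1,\ H_2,\ W,\ X,\ X',\ Y_1,\ Y_2\qquad\text{and}\qquad F,\ F'.
$$
The first eleven are the \emph{registers}. Each of the thirteen is always in one of the following \emph{regimes}.
\begin{itemize}
\item ${\rm I}(q)$, $-1\le q\le 1$. If $c_n=0$, there is no attempt. If $c_n=1$, the number of attempts is $1-q$, rounded at random to an adjacent integer so as to keep this mean. The \emph{drift} of the regime is $v=qa$.
\item ${\rm II}(q)$, $0\le q\le1$. If $c_n=1$, there is one attempt. If $c_n=0$, there is one with probability $q$. The drift is $v=-q(1-a)$.
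\end{itemize}
A queue in regime ${\rm I}(0)$ is \emph{held}, and one in regime ${\rm I}(1)$ is \emph{unserved}. The regimes do not require the server to know $\lambda$.

Consider a window of consecutive rounds. For each station and each block of consecutive rounds in the window, take two sums: that of the regular arrivals, centred by $a$, and that of the attempts, centred by their conditional means on the server's arrival. The \emph{regular noise} of the window is one plus the largest absolute value of these sums. The \emph{noise} is the regular noise plus the number of extra arrivals. The summands are martingale differences with bounded exponential moments. By the exponential maximal inequality, for the $n$ rounds following any stopping time,
\begin{equation}\label{noise}
\Prob(\text{regular noise}>x\mid\text{past})\le C\exp\bigl(-c\min(x,x^2/n)\bigr).
\end{equation}

Only finitely many regimes with negative drift will be used, and the constants below may depend on them.

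\begin{prop}\label{p:fluid}
Suppose a window has noise at most $\Delta$ and starts with $L=O(\Delta)$. Then the following statements hold within the window.

{\rm(i)} The leader is found empty within $O(\Delta)$ rounds. From then on, $L\le C\Delta$, where $C$ does not depend on its initial content.

{\rm(ii)} A queue which starts with $x$ customers and stays in a regime with drift $v$ has $(x+vn)^++O(\Delta)$ customers after $n$ rounds. If $v<0$, it is first found empty after $x/|v|+O(\Delta)$ rounds.
\end{prop}

\begin{proof}
The leader loses one customer in every round in which it is not found empty, and gains $an+O(\Delta)$ in any $n$ consecutive rounds. This gives (i) and shows that $L=O(\Delta)$ throughout. Counting its arrivals and departures, we get $\sum(c_n-a)=O(\Delta)$ over any block.

In both types of regime, $a$ minus the conditional mean number of attempts equals $v-(1-q)(c_n-a)$. So arrivals minus attempts over any $n$ consecutive rounds equal $vn+O(\Delta)$. A queue can be found empty only in a round at whose start it has at most one customer. Applying the estimate before the first such round, and before and after the last one, gives (ii).
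\end{proof}

The server can now do arithmetic. Register $W$ is a scratch queue, with content $O(\Delta)$ between operations. Registers that are not mentioned are held. The constant $\gamma$ is fixed in each operation.

\emph{Addition, $Q\leftarrow Q+\gamma R$.} First drain $R$ and fill $W$ at equal rates, until $R$ is found empty. Then drain $W$ until it is found empty, filling $R$ at the same rate and giving $Q$ a drift $\gamma$ times that of $R$. Regimes of type I suffice, with the basic rate $a/\max(1,|\gamma|)$. We allow $\gamma<0$ if the result is non-negative.

\emph{Multiplication, $R\leftarrow\gamma R$, $\gamma\ge0$.} Proceed in the same way, but refill $R$ at $\gamma$ times the basic rate.

\emph{Comparison of $Q$ with $\gamma R$.} Drain $Q$ and $R$ at rates in the ratio $\gamma:1$, while filling $W$, and note which is found empty first. Then reverse the three drifts until $W$ is found empty.

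\emph{Division, $R\leftarrow R/m$.} In the second half of an addition with basic rate $a$, put $Q$ in regime ${\rm II}(1)$. This performs $Q\leftarrow Q-R/m$. Take $\gamma>\max_\Lambda 1/m$ and perform in turn $Y_1\leftarrow0$, $Y_1\leftarrow Y_1+\gamma R$, $Y_1\leftarrow Y_1-R/m$, $R\leftarrow\gamma R$ and $R\leftarrow R-Y_1$.

Under the assumptions of Proposition~\ref{p:fluid}, an operation on registers of size at most $x$ takes $O(x+\Delta)$ rounds and makes an error $O(\Delta)$ in each register. A comparison is correct if $|Q-\gamma R|>C\Delta$.

\subsection{Auxiliary Branching Process}

We next describe an experiment, called a \emph{probe}, which measures $B^*$. During a probe, $W$ is in regime ${\rm II}(1/2)$, and the probe ends with the round in which $W$ is found empty.

One of $X,X'$ is the \emph{source} and has one attempt per round, while the other is unserved. Initially the source is $X$. Whenever the source is found empty, the two queues exchange roles at once. The intervals between exchanges are the \emph{generations}, numbered $0,1,\ldots$. Every customer served at the source is \emph{marked} with probability $1-\rho$, independently of everything else.

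Registers $Y_1,Y_2$ count generations. In each generation, $Y_l$ is in regime ${\rm II}(1/2)$ until it is found empty, and is unserved afterwards. \emph{Signal} $l$ occurs the first time a generation ends without $Y_l$ having been found empty in it.

After signal 1, the server waits until $L$ is found empty. The next round is the \emph{test round}. At its start he tosses a fair coin and, on heads, serves one customer at station 0. The test is \emph{passed} if $L$ is found empty in this round too.

The probe \emph{succeeds} if, before it ends, the test is passed and the generation following signal 2 is completed with no marked customer. Its \emph{outcome} is 1 for a success with heads, 2 for a success with tails, and 0 otherwise. All this needs only finite memory.

Let $u>0$, and let $0<n_1<n_2$ be even integers. A state is \emph{ready} for $(u,n_1,n_2)$ if station 0 is non-empty and
\begin{equation}\label{ready}
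\begin{gathered}
\max\bigl(|X-u|,\ |W-u|,\ X',\ L\bigr)\le\varepsilon_0u\,3^{-n_2},\\
\bigl|Y_l-\tfrac u3(1+2^{-n_l})\bigr|\le\varepsilon_0u\,2^{-n_l},\qquad l=1,2.
\end{gathered}
\end{equation}

\begin{prop}\label{p:probe}
There are positive constants $\varepsilon_0,c_0,\kappa_0$ and $\rho<1$, and continuous functions $s_j=s_j(\lambda)$ which decrease strictly to $\lambda$ as $j\to\infty$, with the following property. Let a probe start from a ready state, and put $\kappa=um^{n_2}$ and $j=n_2-n_1$. If $\kappa\ge\kappa_0$, then, for all $\omega\in\Theta$, the probabilities $p_1,p_2$ of outcomes $1,2$ satisfy
$$
p_2\ge\tfrac14e^{-c_0\kappa/2},\qquad |p_1-B^*(s_j)\,p_2|\le Ce^{-c_0\kappa}.
$$
\end{prop}

\begin{proof}
For the analysis, let the regimes of the probe continue after it ends.

\emph{Step 1: the signals come at the right times.} For $0\le k\le n_2+1$, put
$$
x_k=um^k,\qquad \delta_k=\varepsilon_03^{k-n_2},\qquad \Delta_k=\delta_kx_k.
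$$
Let $G_1$ be the event that, for each such $k$, the first $\lceil3x_k\rceil$ full rounds after the start of generation $k$ have regular noise at most $\Delta_k$. Let $G_2$ be the event that there are at most $\varepsilon_0\kappa$ extra arrivals. We work on $G_1\cap G_2$, with $\kappa$ so large that all $\Delta_k\ge1$. The constants in this step do not depend on $\varepsilon_0$. Note that $\Delta_{k-1}=O(\Delta_k)$, and that $\Delta_k\ge\varepsilon_0\kappa$ for $k\le n_2$.

We apply Proposition~\ref{p:fluid} to successive generations. By part (i), generation $k$ starts with $L=O(\Delta_k)$, and $L$ is found empty within its first $O(\Delta_k)$ rounds. If the source starts with $x$ customers, the generation lasts $x/(1-a)+O(\Delta_k)$ rounds, and the next source starts with $mx+O(\Delta_k)$. If $Y_l$ starts with $y$ customers, it needs $2y/(1-a)+O(\Delta_k)$ rounds to be found empty. When that happens before the generation ends, $Y_l$ starts the next one with $m(x-2y)+O(\Delta_k)$.

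Without the error terms, we would have $x=x_k$ and $y=r_kx_k/2$, where $r_{k+1}=2(1-r_k)$. Since $n_l$ is even, this gives
$$
r_k=\tfrac23\bigl(1+(-2)^{k-n_l}\bigr),\qquad k\le n_l .
$$
Thus $1/3\le r_k\le5/6$ for $k<n_l$, while $r_{n_l}=4/3$. Write $|x-x_k|=\alpha_kx_k$ and $|y-r_kx_k/2|=\beta_kx_k$. Then
$$
\alpha_0\le\delta_0,\quad \alpha_{k+1}\le\alpha_k+C\delta_k,\qquad
\beta_0\le\varepsilon_02^{-n_l},\quad \beta_{k+1}\le2\beta_k+\alpha_k+C\delta_k .
$$
As $\delta_k$ grows like $3^k$, it follows that $\alpha_k=O(\delta_k)$, and that $\beta_k=O(\varepsilon_0)$ for $k\le n_l$.

Fix $\varepsilon_0$ small enough. By induction on $k$, signal $l$ then occurs at the end of generation $n_l$, and the test round starts in generation $n_1+1<n_2$. In particular, the extra arrivals fall in a generation where they are at most $\Delta_k$. At most $\kappa$ customers are served at the source in generation $n_2+1$. That generation ends before round $3u/2$, whereas $W$ is found empty later.

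\emph{Step 2: comparison with ideal events.} Let $p_1^*$ (respectively $p_2^*$) be the probability that the test round starts in generation $n_1+1$, the coin shows heads (respectively tails), the test is passed, and generation $n_2+1$ has no marked customer. By Step 1, these events agree with outcomes 1 and 2 on $G_1\cap G_2$.

Since $\Delta_k^2/x_k=\varepsilon_0^2\kappa(9m)^{k-n_2}$ and $9m<1$, summing \eqref{noise} over $k$ gives $\Prob(G_1^c)\le Ce^{-c\kappa}$. A passed test implies that no extra arrival went to $L$. Each arrival goes to $L$ with probability $1/15$, independently of the others. So the test is passed and $G_2$ fails with probability at most $(14/15)^{\varepsilon_0\kappa}$, whatever $B$ is. Hence
\begin{equation}\label{ideal}
|p_i-p_i^*|\le Ce^{-c_0\kappa},\qquad i=1,2,
\end{equation}
where $c_0$ does not depend on $\rho$. Put $\rho=e^{-c_0/2}$.

Once $L$ is found empty, it gets no regular arrival before its first slot in the next round with probability $(1+\lambda)^{-435}\ge1-a$. So, for large $\kappa$, the probability that $G_1$ holds, the coin shows tails and the test is passed is at least $1/4$. The marks do not affect the queues, and therefore $p_2\ge\rho^\kappa/4$.

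\emph{Step 3: an exact identity.} For a non-empty queue with one attempt per round and no extra arrivals, observed at the start of its first slot, let $J$ be the number of rounds until its content first drops by one. Let $D$ be the duration of these rounds. The function $f(z)=\E e^{-\lambda(1-z)D}$ is a probability generating function with mean $\lambda\E D=m\in(0,1)$. Hence the numbers
$$
z_0=\E\rho^J,\qquad z_{i+1}=f(z_i)
$$
increase strictly to 1. They are continuous in $\lambda$.

Each customer at the source adds an independent copy of $(J,D)$ to the current generation. During the time $D$, the other queue receives a number of customers with generating function $f$. So, if there are no further services at station 0, a generation $n_2+1-i$ that starts with $x$ customers at the source leads to an unmarked generation $n_2+1$ with probability proportional to $z_i^x$. This follows by induction on $i$.

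Condition on the past at the start of a test round that falls in generation $n_1+1=n_2+1-j$. Suppose that, when the server reaches station 1, the leader has $e$ customers, the source has $x$, and the other of $X,X'$ has $x'$. The test is then passed and generation $n_2+1$ is unmarked with probability
$$
{\rm const}\cdot{\bf I}(e=0)\,z_j^{x}\,z_{j-1}^{x'},
$$
where the constant does not depend on $e,x,x'$ or the coin. The only effect of heads on $e,x,x'$ is to add three variables which, given $\sigma$, are independent and Poisson with mean $\lambda\sigma$. Therefore
$$
p_1^*=p_2^*\;\E\bigl[e^{-\lambda\sigma}e^{-\lambda\sigma(1-z_j)}e^{-\lambda\sigma(1-z_{j-1})}\bigr]=B^*(s_j)\,p_2^*,
$$
with $s_j=\lambda(3-z_j-z_{j-1})$. Together with \eqref{ideal}, this completes the proof.
\end{proof}

\subsection{The Observer}

The \emph{observer} is a finite-memory procedure that uses station 0, the leader and the registers. It keeps a \emph{flag}, with values $+$ and $-$, and has six \emph{instructions}.
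\begin{itemize}
\item[1, 2.] Multiply $H_1$ (respectively $H_2$) by 4.
\item[3, 4.] Set the flag to $+$ (respectively $-$).
\item[5.] Wait until $L$ is found empty. The outcome is 1 if it is also found empty in the next round.
\item[6.] Set $X'=0$, $X=U$, $Y_l=(U+H_l)/3$ and finally $W=U$, using $X'$ as scratch for the last operation. Run a probe and return its outcome.
\end{itemize}
In all other cases the outcome is 0. For $l=1,2$, let $h_l$ be the number of times instruction $l$ has been carried out so far.

A \emph{program} is an arbitrary map that assigns the next instruction to each finite sequence of outcomes. Give the empty sequence the \emph{address} 1. If a sequence has address $\nu$, give its extension by outcome $i$ the address $3\nu+i$. Distinct sequences have distinct addresses. Let $d_\nu\in\{1,\ldots,6\}$ be the instruction at address $\nu$, with $d_\nu=1$ if $\nu$ is not an address, and encode the program by
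$$
\theta=\sum_{\nu\ge1}d_\nu8^{-\nu}\in[1/7,\,6/7].
$$

The observer starts with the flag $-$ and leaves all registers unserved for $M$ rounds, where $M$ is a large constant. It then drains $W$, halves $A$, and repeats the following steps.
\begin{itemize}
\item[(a)] Set $V\leftarrow0$ and $V\leftarrow V+\theta U$.
\item[(b)] \emph{Rescale}: divide $U,V,A,A'$ by $m^4$ and $H_1,H_2$ by $(2m)^4$.
\item[(c)] Set $V\leftarrow8V$ and find $d\in\{1,\ldots,6\}$ with $dU<V<(d+1)U$. Set $V\leftarrow V-dU$, $A\leftarrow2A$ and $A'\leftarrow A'/8$. If $A<3U/4$, go back to (b).
\item[(d)] Carry out instruction $d$. If its outcome is $i$, set $A'\leftarrow2^{-i}A'$. Exchange the names of $A$ and $A'$.
\end{itemize}
Ties and inconsistent comparisons are resolved in any fixed way. The program enters only in step (a), through the coin of regime ${\rm I}(\theta)$.

\begin{prop}\label{p:obs}
For each $\varepsilon>0$ there are $M$ and an integer-valued function $\Psi$ with the following property. Take any program and any $\omega\in\Theta$, and suppose that the mean initial number of customers outside $F$ is at most $1$. Then, on an event $\Gamma$ with $\Prob(\Gamma)\ge1-\varepsilon/2$:

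{\rm(i)} the observer follows the program for ever, and carries out its $n$th instruction between rounds $n$ and $\Psi(n)$;

{\rm(ii)} each probe with $h_1>h_2$ starts from a ready state with $j=2(h_1-h_2)$, $\kappa\ge\kappa_0$ and $1/2\le\kappa/(aMm^{-2h_2})\le2$.
\end{prop}

\begin{proof}
First suppose that the arithmetic is exact. If the current address is $\nu$, then $A=2^{-\nu}U$ and $A'=U$ at step (a). Indeed, this is true initially. If it holds, steps (b) and (c) are run $\nu$ times and end with $d=d_\nu$, $A=U$ and $A'=2^{-3\nu}U$, so step (d) restores it for the next address.

Call \emph{period} $t$ the time from the start of the $t$th rescaling to the start of the next, with period 0 preceding the first. A period contains a bounded number of operations and at most one instruction. After the $t$th rescaling,
$$
U=u_t:=aMm^{-4t},\qquad H_l=2^{-(4t-2h_l)}u_t,\qquad h_l\le t.
$$
If step (a) for address $\nu$ falls in period $t$, then $\nu\le3t+2$, because reading the previous address took at least $(\nu-2)/3$ rescalings. So, in period $t$, each of $U,A,A',H_1,H_2$ lies between $c\,2^{-9t}u_t$ and $Cu_t$ between operations. The two sides of each comparison differ by at least $u_t/7$.

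Now let $\Gamma$ be the event that
\begin{itemize}
\item initially there are at most $M^{0.6}$ customers outside $F$;
\item for each $n$, the first $n$ rounds have regular noise at most $(M+n)^{0.6}$;
\item for each $r$, the $r$th service at station 0 brings at most $(2^rM)^{0.6}$ arrivals.
\end{itemize}
By \eqref{noise} and Markov's inequality, $\Prob(\Gamma)\to1$ as $M\to\infty$, uniformly in $\theta$ and $\omega$.

On $\Gamma$ we argue by induction over the operations. As long as the observer follows the exact computation, all registers are $O(u_t)$ in period $t$, this period ends by round $O(u_t)$, and the noise up to then is $O(u_t^{0.6})$. This covers probes whatever their outcome, since $W$ ends a probe within $O(u_t)$ rounds and $U,V,A,A',H_1,H_2$ are held during it. So the errors made in these six registers in period $t$ are $O(\eta_tu_t)$, where
$$
\eta_t=M^{-0.4}\,7^{-4t}.
$$
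Here we used $m^{-0.4}>7$.

Each of $U,A,A',H_1,H_2$ is only ever multiplied by given factors, so its relative errors add up. As $2^9<7^4$, their sum is $O(\sum_t2^{9t}\eta_t)=O(M^{-0.4})$. The error in $V/U$ is $O(\eta_t)$ after a step (a) in period $t$. In each of the next $\nu\le3t+2$ passes through (b) and (c), it is multiplied by 8 and increased by $O(\eta_t)$. It therefore stays $O(8^{3t}\eta_t)=O(M^{-0.4})$. For large $M$ all comparisons are correct, and the induction goes through.

The $n$th instruction is reached after at most $3^{n+1}$ rescalings, which gives (i). For a probe in period $t$, let $u$ be the content of $U$ and $n_l=4t-2h_l$. The loading errors and the content of $L$ are $O(\eta_tu)$, while $H_l=2^{-n_l}u(1+O(M^{-0.4}))$. As $n_2\le4t$, this gives \eqref{ready} for large $M$. At least $cu_t$ rounds have passed, so station 0 has received more than $t$ customers and is non-empty. Finally, $\kappa=um^{n_2}=aMm^{-2h_2}(1+O(M^{-0.4}))$, which gives (ii).
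\end{proof}

From now on we use only programs in which the outcomes affect nothing but the choice between instructions 3 and 4.

\begin{prop}\label{p:est}
Let $\eta,\varepsilon'>0$. Any finite initial part of such a program can be continued by a finite list of instructions $1,2,5,6$, whose outcomes yield an estimate $\hat\omega\in\Theta$ with
$$
\Prob\bigl(\Gamma\cap\{\dist(\hat\omega,\omega)>\eta\}\bigr)\le\varepsilon'
$$
for all $\omega\in\Theta$, whatever the rest of the program is.
\end{prop}

\begin{proof}
The map
$$
\omega\mapsto\bigl((1+\lambda)^{-435},\,B^*(s_2(\lambda)),\,B^*(s_4(\lambda)),\ldots\bigr)
$$
is continuous. It is injective, since $B^*$ is analytic in the right half-plane and the points $s_j$ accumulate at $\lambda>0$. As $\Theta$ is compact, it suffices to estimate finitely many coordinates with a suitable accuracy, uniformly in $\omega$.

The first coordinate is the conditional probability of outcome 1 in instruction 5, so it is estimated by repeating that instruction. To estimate $B^*(s_j)$, increase $h_1$ and $h_2$ until $h_1-h_2=j/2$ and $h_2$ is large. Make $n$ probes and divide the number of outcomes 1 by the number of outcomes 2. Each of these numbers differs from the sum of the corresponding conditional probabilities by a martingale with variance at most $n$. On $\Gamma$, Propositions~\ref{p:probe} and~\ref{p:obs} show that each probe has $p_1/p_2=B^*(s_j)+O(e^{-c_0\kappa/2})$, and that $p_2$ has a positive lower bound which is uniform in $\omega$ for fixed $h_2$. Choose first $h_2$ and then $n$ large, and apply Chebyshev's inequality.
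\end{proof}

\subsection{Embedded Markov Chain}

We can now define the rule ${\cal R}_\theta$. It works in \emph{cycles} of three phases, and the memory is reset to its initial state at the start of each cycle. Put $a_-=435\lambda_-$ and $\delta=a_-/32$.

\emph{Phase 1.} The observer is started afresh. Queue $F$ has one attempt per round and $F'$ is unserved. The phase ends with the round in which $F$ is found empty. The flag is then read and the observer is stopped.

\emph{Phase 2} takes place only if the flag is $+$. The server waits until $L$ is found empty, and then keeps $F'$ in regime ${\rm I}(-\delta)$ until it is found empty. Apart from this, only the leader is served.

\emph{Phase 3.} Queue $F$ is unserved, and every other station, including station 0, has one attempt per round. The phase ends with the first round in which all these attempts fail.

If no customers arrive for long enough, the system reaches $o$ by the end of the next cycle. This gives the irreducibility mentioned earlier. Queues $F$ and $F'$ do not influence the observer until it is stopped.

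At the start of the last round of a cycle, all queues except $F$ are empty. Let $N$ be the content of $F$ at this moment and $N'$ the corresponding content one cycle later. The arrivals in the last round are independent of the earlier history. They are distributed as the regular arrivals of a round, conditioned on an event that contains the event of no arrivals. By \eqref{light}, their number $\xi$ satisfies $\E\xi\le1$ and $\Prob(\xi=0)\ge9/10$.

Hence the successive values of $N$ form a Markov chain, and its excursions from 0 are i.i.d. The system visits $o$ exactly when $N=0$ and $\xi=0$. A round contains between 15 and 436 decision epochs. So $o$ is recurrent if and only if 0 is, and the system is stable if and only if an excursion from 0 has a finite mean number of rounds.

Let $\pi(N)$ be the probability that the flag is read as $+$ in a cycle started from $N$. In the next statement, limits are taken as $N\to\infty$ with $\omega$ and the rule fixed.

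\begin{prop}\label{p:cycle}
There are positive constants $K$ and $p(1),p(2),\ldots$, not depending on $M$, $\theta$ or $\omega$, such that the following hold.

{\rm(i)} Phase 1 lasts at least $N$ rounds. It lasts at most $2N$ rounds with probability tending to $1$.

{\rm(ii)} Both $\E N'$ and the mean number of rounds in the cycle are at most $K(N+1)$. Moreover,
$$
\E N'\le\bigl(\tfrac18+K\pi(N)+o(1)\bigr)N,\qquad
\E\frac1{N'+1}\le\frac{\frac14+K(1-\pi(N))+o(1)}{N}.
$$

{\rm(iii)} For each $\ell\ge1$, the transition from any $N\le\ell$ to $0$, and the transition from $0$ to $4\ell$, have probability at least $p(\ell)$.
\end{prop}

\begin{proof}
Let $I_n$ be the total number of arrivals that $n$ rounds would bring if each included a service at station 0. Its increments are i.i.d.\ with mean $\alpha\le1/10$, by \eqref{light}. Each round of Phase 1 except the last removes one customer from $F$. So the length of this phase lies between $N$ and
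$$
\tau=\min\{n:\ n>N+\xi+I_n\}.
$$
By the law of large numbers and Wald's identity, $\E\tau\le(N+2)/(1-\alpha)$, and
$$
\tau/N\to1/(1-\alpha),\qquad I_\tau/N\to\alpha/(1-\alpha)\le1/9
$$
almost surely and in $L^1$. This proves (i).

Let $\Sigma_1$ and $\Sigma_2$ be the total numbers of customers at the end of Phase 1 and at the start of Phase 3. Since $\Sigma_1\le\xi+I_\tau$,
$$
\E\Sigma_1\le N/9+2,\qquad \E(\Sigma_1;\text{ flag }+)\le(\pi(N)/9+o(1))N.
$$
By Proposition~\ref{p:fluid} and \eqref{noise}, Phase 2 exceeds $n\ge C(\Sigma_1+1)$ rounds with probability at most $Ce^{-cn}$. So its conditional mean length is $O(\Sigma_1+1)$, and
$$
\E\Sigma_2\le\E\Sigma_1+C\,\E(\Sigma_1+1;\text{ flag }+).
$$
Each round of Phase 3 except the last removes a customer. Its conditional mean length is therefore at most $(\Sigma_2+1)/(1-\alpha)$, and $\E N'\le\E\Sigma_2+(\E\Sigma_2+1)/9$. As $10/81<1/8$, all of (ii) follows except the last inequality.

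The next statements hold outside an event whose probability is exponentially small in $N$. Phase 1 leaves at least $aN/2$ customers in $F'$. If the flag is $-$, Phase 3 lasts at least $aN/2$ rounds, and $N'\ge a_-^2N/4$. If the flag is $+$, then $F'$ has drift $-\delta a$ in Phase 2. That phase then lasts at least $N/(4\delta)$ rounds, and $N'\ge aN/(8\delta)\ge4N$. This completes (ii).

For (iii), the transition from $N\le\ell$ to 0 occurs if $\xi=0$ and there are no arrivals in $\ell+4$ rounds. The transition from 0 to $4\ell$ occurs if $\xi=0$, exactly $4\ell$ customers arrive at $F$ during the last travel time of the first round, and there are no other arrivals in the first two rounds. Neither event involves a service at station 0, and their probabilities are bounded below on $\Lambda$.
\end{proof}

We now fix $\varepsilon=1/(4K)$ and take $M$ from Proposition~\ref{p:obs}. The rule ${\cal R}_\theta$ is then completely specified by $\theta$.

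\subsection{Stability Analysis}

It remains to choose how the flag depends on the estimates. Given functions $\varphi_k:\Theta\to\{+,-\}$ and radii $\zeta_k>0$, call $k$ \emph{positive} (respectively \emph{negative}) for $\omega$ if $\varphi_k=+$ (respectively $-$) on the whole closed ball of radius $\zeta_k$ about $\omega$.

\begin{prop}\label{p:top}
For any disjoint $F_\sigma$ sets $S,T\subset\Theta$, one can choose $\varphi_k$ and $\zeta_k$ so that:

{\rm(i)} all large $k$ are negative for $\omega$ if $\omega\in S$, and all large $k$ are positive if $\omega\in T$;

{\rm(ii)} infinitely many $k$ are positive for $\omega$ if $\omega\notin S$, and infinitely many are negative if $\omega\notin T$.
\end{prop}

\begin{proof}
Write $S$ and $T$ as increasing unions of compact sets $S_i$ and $T_i$. Any distance to the empty set is taken to be 1. Enumerate the triples $(\pm,i,n)$ with $i\ge1$ and $n\ge0$.

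If the $k$th triple is $(+,i,n)$, put $\varphi_k(x)=+$ whenever $\dist(x,S_i)\in[2^{-n-2},2^{-n+1}]$. If it is $(-,i,n)$, put $\varphi_k(x)=-$ whenever $\dist(x,T_i)$ lies in that interval. Call such points $x$ \emph{exceptional} for $k$. At all other points, put $\varphi_k(x)=-$ if $\dist(x,S_k)<\dist(x,T_k)$, and $\varphi_k(x)=+$ otherwise. Choose
$$
0<\zeta_k<\min\bigl(2^{-n-3},\ \dist(S_k,T_k)/2\bigr).
$$

Let $\omega\in S_{i_0}$ and $k\ge i_0$. Then $k$ is negative unless its triple is $(+,i,n)$ and the ball about $\omega$ contains an exceptional point. In that case $\dist(\omega,S_i)\in[2^{-n-3},2^{-n+2}]$. This forces $i<i_0$ and leaves finitely many $n$ for each $i$.

Let $\omega\notin S$. For each $i$ there is $n$ with $\dist(\omega,S_i)\in(2^{-n-1},2^{-n}]$, and the index of $(+,i,n)$ is positive. The statements about $T$ follow in the same way.
\end{proof}

\begin{theorem}\label{th1}
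Consider the system with fifteen stations described above, under condition \eqref{light}, and let $S,T\subset\Theta$. There is a rule under which the system is stable on $S$, transient on $T$ and null recurrent on the rest of $\Theta$ if and only if $S$ and $T$ are disjoint $F_\sigma$ sets. In that case, the rule can be taken to be ${\cal R}_\theta$ for a suitable $\theta$.
\end{theorem}

\noindent{\bf Remark.} The proof of necessity applies to any number of stations, any positive input intensities, and any fixed distributions of the other service times.

\begin{proof}
{\it Sufficiency.} Take $\varphi_k$ and $\zeta_k$ from Proposition~\ref{p:top}. We build the program in stages $k=1,2,\ldots$. Stage $k$ begins with the list from Proposition~\ref{p:est} for $\eta=\zeta_k$ and $\varepsilon'=\varepsilon2^{-k-1}$, which yields an estimate $\hat\omega_k$. The next instruction, whose number we denote by $q_k$, sets the flag to $\varphi_k(\hat\omega_k)$. Put
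$$
\ell_k=\Psi(q_k),\qquad w_k=\lceil4k\ell_k/p(\ell_k)\rceil,
$$
and end the stage by repeating this flag instruction $2w_k$ times. Let $\theta$ encode the resulting program.

Fix $\omega$. With probability at least $1-\varepsilon$, an observer that is never stopped follows the program and has $\dist(\hat\omega_k,\omega)\le\zeta_k$ for all $k$. On this event the flag equals $\varphi_k(\hat\omega_k)$ from round $\ell_k$ to round $2w_k$. At any later time it equals $\varphi_i(\hat\omega_i)$ for some $i\ge k$. Consider the inequalities
\begin{align}
\E N'&\le N/2, \label{down}\\
\E\frac1{N'+1}&\le\frac1{N+1}. \label{up}
\end{align}
If $k$ is negative for $\omega$, then $\pi(N)\le\varepsilon+o(1)$ on $[\ell_k,w_k]$, by Proposition~\ref{p:cycle}(i). Since $K\varepsilon=1/4$, part (ii) of that proposition gives \eqref{down} on $[\ell_k,w_k]$ for every large negative $k$. Likewise, \eqref{up} holds on $[\ell_k,w_k]$ for every large positive $k$. By the same argument and Proposition~\ref{p:top}(i), \eqref{down} holds for all large $N$ if $\omega\in S$, and \eqref{up} holds for all large $N$ if $\omega\in T$.

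By Proposition~\ref{p:cycle}(iii), an excursion from 0 visits $[0,\ell]$ at most $1/p(\ell)$ times on average. We distinguish four cases.

(a) Let $\omega\in S$. For some $\ell$ we have $\E N'\le N/2+K(\ell+1){\bf I}(N\le\ell)$ for all $N$. Summing over an excursion from 0, we find that the mean sum of the values of $N$ is at most $2K(\ell+1)/p(\ell)$. Every cycle of the excursion except the first has $N\ge1$. By Proposition~\ref{p:cycle}(ii), the mean number of rounds is finite, so the system is stable.

(b) Let $\omega\in T$, and let \eqref{up} hold for $N\ge\ell$. By the supermartingale inequality, the chain started from $4\ell$ ever falls below $\ell$ with probability at most $\ell/(4\ell+1)<1/4$. Since it can jump from 0 to $4\ell$, the system is transient.

(c) Let $\omega\notin S$, and take a large positive $k$. With probability at least $p(\ell_k)$, the chain jumps from 0 to $4\ell_k$. As in (b), it then exceeds $w_k$ before falling below $\ell_k$ with probability at least $3/4$, and the next cycle lasts more than $w_k$ rounds. The mean number of rounds in an excursion is thus at least $\frac34p(\ell_k)w_k\ge k$. There are infinitely many such $k$, so the system is not stable.

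(d) Let $\omega\notin T$, and take a large negative $k$. From $N\le\ell_k$ we have $\E N'\le K(\ell_k+1)$, and the chain is a supermartingale while in $[\ell_k,w_k]$. So it exceeds $w_k$ before its next visit to $[0,\ell_k]$ with probability at most $K(\ell_k+1)/w_k$. Hence an excursion from 0 exceeds $w_k$ with probability at most
$$
\frac{K(\ell_k+1)}{p(\ell_k)w_k}\le\frac Kk .
$$
An excursion that stays bounded ends almost surely. Letting $k\to\infty$ along negative indices, we see that the system is recurrent.

Cases (c) and (d) together give null recurrence outside $S\cup T$.

{\it Necessity.} Take any rule, and let $\tau_o$ be the return time to $o$. The transition probabilities involve $B$ only through integrals of the form $\int e^{-15\lambda x}(\lambda x)^k\,dB(x)$, so they are continuous on $\Theta$. At most one customer leaves at each step, so only finitely many paths of length $n$ lead from $o$ to $o$. Hence $\Prob(\tau_o=n)$ is continuous. It follows that
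$$
\E\tau_o=\sum_{n\ge0}\Prob(\tau_o>n)\qquad\text{and}\qquad\Prob(\tau_o<\infty)=\sum_{n\ge1}\Prob(\tau_o=n)
$$
are lower semicontinuous. The regions of stability and of transience are the unions over $k$ of the closed sets $\{\E\tau_o\le k\}$ and $\{\Prob(\tau_o<\infty)\le1-1/k\}$, respectively. They are clearly disjoint.
\end{proof}

\begin{cor}\label{cor1}
In the setting of Theorem~\ref{th1}, each of the following is the exact stability condition on $\Theta$ of some rule ${\cal R}_\theta$:

{\rm(i)} $\E\sigma^p<\infty$, for a given $p>1$;

{\rm(ii)} $\E e^{s\sigma}<\infty$ for some $s>0$;

{\rm(iii)} $B=B_0$, or alternatively $B\ne B_0$, for a given $B_0\in\mathcal B$;

{\rm(iv)} $\lambda$ is rational.

\noindent In {\rm(iii)} the system can be made transient whenever it is not stable. No rule is stable exactly when $\E\sigma^2=\infty$.
\end{cor}

\begin{proof}
The sets $\{\E\sigma^p\le k\}$ and $\{\E e^{\sigma/k}\le k\}$ are closed. So are the sets $\{B=B_0\}$ and $\{\lambda=r\}$, and open subsets of $\Theta$ are $F_\sigma$. This gives all but the last statement. The distributions with finite variance and those with infinite variance are both dense in $\mathcal B$, and the former form an $F_\sigma$ set. If the latter did too, $\mathcal B$ would be a countable union of closed sets with empty interior, contrary to Baire's theorem.
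\end{proof}

\noindent{\bf Remark.} Let $B_0$ in Corollary~\ref{cor1}(iii) be exponential, and let $g_1,\ldots,g_n$ be any $B_0$-integrable functions. Multiply the density of $B_0$ by $1+h$, where $h\ne0$ is small, bounded, and orthogonal to $1,x,g_1,\ldots,g_n$ with respect to $B_0$. This keeps the mean and all the integrals $\int g_i\,dB$, but turns stability into transience. So, for this rule, no finite list of such integrals determines stability.

\medskip
\noindent{\bf Remark.} The rules ${\cal R}_\theta$ are built for the proof and are not meant for practical use. The construction relies on the equality of the input intensities, on the choice of service times at stations $1,\ldots,14$, and on condition \eqref{light}. We have not tried to minimise the number of stations, and do not know the smallest number for which the conclusion of Theorem~\ref{th1} holds.

\end{document}
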